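# Certifying More Volume than Exists: Super-Level Set Inflation under Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active super-level set estimation seeks a large region in which every point exceeds a threshold with posterior probability more than $\delta$. We ask by how much a sampling policy can make this region larger, on average, than the true super-level set when the Gaussian prior is correct. For high thresholds we find the exact limit of the best ratio on finite grids and for smooth stationary priors. On a finite grid it is $1/\delta$, and the greedy rule MILE attains it. For smooth priors in dimension at least two it is $1$, whatever the design and stopping rule. In dimension one it is an explicit constant, which exceeds $1$ exactly when $\delta$ is below a critical value near $0.58$. For rough priors the ratio stays bounded away from $1$ at every confidence level.

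## 1 Introduction

Safety and reliability studies often call for a large region on which an expensive function $f$ can be declared to exceed a threshold $t$. Zanette, Zhang and Kochenderfer [1] made the volume of this region the objective of sequential design. Their rule MILE maximizes the expected volume after one more query. Its robust version, RMILE, adds a variance term that forces exploration.

Formally, after $n$ noisy queries the *certified set* and the true set are
$$I_n=\{x\in\Omega: P_n(f(x)>t)>\delta\},\qquad \Gamma=\{x\in\Omega:f(x)>t\},$$
where $P_n$ is the posterior and $\delta\in[1/2,1)$. Learning $f$ completely earns $\mathbb E|\Gamma|$. A policy might earn more by leaving a favorable posterior untested. We therefore study the *inflation ratio*
$$\Lambda(t)=\sup\ \mathbb E|I_\tau|\,/\,\mathbb E|\Gamma|, \tag{1}$$
where the supremum is over all adaptive designs and finite stopping times $\tau$. It measures how much the objective of [1] rewards ignorance.

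We consider rare exceedances, $t\to\infty$. Let $Z$ be standard normal with distribution function $\Phi$, put $\beta=\Phi^{-1}(\delta)$, and define
$$C_r=\sup_{z>\beta}\frac{(z-\beta)^{r/2}}{\mathbb E\,(z+Z)_+^{r/2}},\qquad\text{with } y_+^0=\mathbf 1\{y>0\}. \tag{2}$$
We prove three results.

- For smooth priors on a $d$-dimensional cube, $\Lambda(t)\to C_d$. This equals $1$ unless $d=1$ and $\delta<\delta_*\approx0.58$.
- For rough priors, $\liminf\Lambda(t)>1$ for every $d$ and $\delta$.
- On a finite grid, $\Lambda(t)\to C_0=1/\delta$. MILE attains this limit without a stopping rule, while RMILE has ratio $1$.

**Related work.** Most guarantees in level set estimation concern recovery of $\Gamma$. They include accuracy bounds for LSE [3] and the randomized straddle [4], and convergence for RMILE [1] and a randomized extension of MILE [5]. MILE itself is a special case of the criterion in [2]. Bect, Bachoc and Ginsbourger [6] prove consistency for greedy rules whose uncertainty is a supermartingale, a property that certified volume does not provide. Expected improvement can fail on specially constructed functions [7], whereas MILE fails here with positive probability under its own prior. Azzimonti et al. [8] bound the false positive fraction of conservative set estimates.

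The upper bound $1/\delta$ is the value in the prosecutor example of Kamenica and Gentzkow [9]. Persuasion by optional stopping is well understood for a single hypothesis [10, 11]. Bardhi [12] studies how sampling a Gaussian process can influence a single decision. Here there is one decision per point, and a query moves many of them at once. We know of no earlier upper bound on (1) better than $1/\delta$.

Our rescaling of high excursions is that of Pickands and Berman [13, 14]. The parabolic shape of smooth peaks is classical [15]; see [16] for recent results on their volumes. Stopping where the ratio of a payoff to a martingale is largest is an idea of Beibel and Lerche [17].

Section 2 fixes the model. Section 3 treats continuous domains and Section 4 finite grids. Section 5 evaluates the constants and Section 6 concludes. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Gaussian processes

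The function $f$ is a centered Gaussian process with unit variance and kernel $k$. A query at $x$ returns $f(x)$ plus independent $N(0,\sigma_\epsilon^2)$ noise, with $\sigma_\epsilon>0$ fixed. Each query may depend on earlier data and on independent randomization.

At any finite stopping time the posterior is Gaussian and is given by the usual kriging formulas [6]. We write $\mu_n,k_n,\sigma_n$ for its mean, kernel and standard deviation, and $p_n(x)=P_n(f(x)>t)$. Then $I_n=\{\mu_n-\beta\sigma_n>t\}$. The posterior variance of a linear functional never exceeds its prior variance.

### 2.2 Domains and priors

A *finite grid* is a set of at least two points with counting measure and a positive definite prior covariance matrix $\Sigma$.

Otherwise $\Omega$ is a closed cube in $\mathbb R^d$ with Lebesgue measure. In this case $f$ has continuous paths on $\mathbb R^d$, and $k(x,y)=\kappa(|x-y|)$ with $\kappa(h)<1$ for $h>0$. We call the prior

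- *smooth* if $1-\kappa$ is regularly varying at $0$ with index $\alpha=2$;
- *rough* if $1-\kappa(h)\sim ch^\alpha$ with $0<\alpha<2$, and the spectral density is at least $c'(1+|\omega|)^{-d-\alpha}$, where $c,c'>0$.

The squared exponential kernel and the Matérn kernels with $\nu\ge1$ are smooth. Matérn kernels with $\nu<1$ are rough.

A deterministic design is *exhaustive* if it visits every point of a countable dense subset of $\Omega$ infinitely often. For such a design $\sup_\Omega\sigma_n\to0$, because the functions $\sigma_n$ are equicontinuous.

### 2.3 Notation

Let $\Psi=1-\Phi$, so that $\mathbb E|\Gamma|=|\Omega|\Psi(t)$. Let $P_x=P(\,\cdot\mid f(x)>t)$.

On a cube, let $a=a(t)$ be the least solution of $1-\kappa(a)=1/(2t^2)$, and put $\gamma_t(u)=t^2(1-\kappa(a|u|))$. The uniform convergence theorem and Potter's bounds [18, Theorems 1.5.2 and 1.5.6] give
$$\gamma_t\to\gamma:=\tfrac12|\cdot|^\alpha\ \text{ locally uniformly},\qquad \gamma_t(u)\ge c|u|^{\alpha/2}\ \text{ for } 1\le|u|\le\operatorname{diam}(\Omega)/a. \tag{3}$$

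Around a base point $x$ we use the rescaled field
$$F(u)=t\,(f(x+au)-t).$$
Its increments have variance $2\gamma_t(u-u')$. Under $P_x$, $F(0)$ converges in law to a standard exponential variable.

A bar denotes a posterior mean. We write $B_R$ for the open ball of radius $R$ about the origin, $B_{x,R}=x+aB_R$, and $\omega_d=|B_1|$.

## 3 Inflation of the certified set

### 3.1 Relation to Bayesian persuasion

The first lemma gives the persuasion bound of [9] and a way to gain by stopping.

**Lemma 1.** *We have $1\le\Lambda(t)\le1/\delta$. For any deterministic design with $n$ points,*
$$\Lambda(t)\ge1+\mathbb E\,G_+/\mathbb E|\Gamma|,\qquad G=|I_n|-\int_\Omega p_n .$$

The constants (2) reach both ends of this range.

**Lemma 2.** *We have $C_0=1/\delta$, and $C_r=1$ for $r\ge2$. Also $C_1\ge1$, with strict inequality if and only if $\delta<\delta_*:=\Phi(\beta_*)$, where*
$$\beta_*=\sup_{z>0}\Big\{z-\big(\mathbb E\sqrt{(z+Z)_+}\big)^2\Big\}\in(0,\tfrac12].$$

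### 3.2 Smooth priors

Near a high point, a smooth field is close to the paraboloid
$$Q(u)=\theta+\xi\cdot u-\tfrac12|u|^2,\qquad \theta=F(0),\quad \xi_j=\tfrac12\big(F(e_j)-F(-e_j)\big).$$
Let $\pi$ be a Gaussian law for $(\theta,\xi)$, possibly degenerate. Write $m(u)$ and $s(u)$ for the mean and standard deviation of $Q(u)$ under $\pi$. The certified volume and the expected true volume in this model are
$$U_R(\pi)=|\{m-\beta s>0\}\cap B_R|,\qquad V_R(\pi)=\mathbb E_\pi|\{Q>0\}\cap B_R|.$$
We drop the subscript when $R=\infty$.

**Lemma 3.** *Every Gaussian law $\pi$ satisfies $U(\pi)\le C_dV(\pi)$.*

Dimension enters because a paraboloid of height $h$ has a super-level set of volume proportional to $h_+^{d/2}$. This is convex in $h$ exactly when $d\ge2$.

The next lemma shows that adaptive sampling cannot escape the parabolic model.

**Lemma 4.** *Let the prior be smooth. Fix $R,b,\eta\in(0,\infty)$ and a compact set $\mathcal K$ of Gaussian laws. The maps $U_R,V_R$ are continuous. For a stopping time $T$, let $\pi_T$ be the posterior law of $(\theta,\xi)$. Outside an event of probability $o(\Psi(t))$, uniformly in $x$, the design and $T$, the conditions $T<\infty$, $p_T(x)\ge b$ and $\pi_T\in\mathcal K$ imply*
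$$\Big|a^{-d}|\{p_T>\delta\}\cap B_{x,R}|-U_R(\pi_T)\Big|\le\eta,\qquad \Big|a^{-d}\int_{B_{x,R}}p_T-V_R(\pi_T)\Big|\le\eta .$$

For lower bounds, we must also know that stopping at one peak forfeits little volume elsewhere.

**Lemma 5.** *Let the prior be smooth or rough, and fix $K$. There is a function $\varepsilon(R)$, tending to $0$ as $R\to\infty$, with the following property. For all large $t$, all $R\ge1$, every deterministic design and every $x\in\Omega$ with $t\sigma_n(x)\le K$,*
$$a^{-d}\,\mathbb E\big[\,|\Gamma\setminus B_{x,R}|\,;\ \bar F_n(0)\ge-K\big]\le\varepsilon(R)\Psi(t).$$

**Theorem 1.** *For every smooth prior on a $d$-dimensional cube, $\lim_{t\to\infty}\Lambda(t)=C_d$.*

When $C_1>1$, a simple policy approaches the limit. Fix $c<C_1$, follow any exhaustive design, and stop as soon as $|I_n|\ge c\int_\Omega p_n$ or a large budget runs out.

### 3.3 Rough priors

A rough peak has no fixed shape. Its posterior mean can form a plateau with steep sides. The plateau is then certified in full, although parts of it may lie below the threshold, and almost no true volume is missed around it.

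**Theorem 2.** *For every rough prior, every $d\ge1$ and every $\delta\in[1/2,1)$, we have $\liminf_{t\to\infty}\Lambda(t)>1$.*

Theorems 1 and 2 classify the Matérn family. Complete learning is asymptotically optimal if and only if $\nu\ge1$ and either $d\ge2$ or $\delta\ge\delta_*$.

### 3.4 Connection to failure probability estimation

For $\delta=1/2$, the quantity $|I_\tau|/|\Omega|=|\{\mu_\tau>t\}|/|\Omega|$ is the kriging plug-in estimate of a small failure probability. Under a smooth prior with $d\ge2$, Theorem 1 says that no design or stopping rule gives it a non-vanishing upward relative bias, on average over the prior. In dimension one the worst limiting bias is $C_1-1$, about $12\%$.

## 4 Asymptotic behavior on finite grids

MILE queries a point $j$ maximizing
$$\Delta_n(j)=\mathbb E_n\big[\,|I_{n+1}|-|I_n|\ \big|\ x_{n+1}=j\big],$$
with arbitrary tie-breaking. RMILE modifies this score and queries every grid point infinitely often [1, Lemmas 4 and 5].

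**Theorem 3.** *On a finite grid with $t>0$, the sets $I_n$ produced by MILE are almost surely eventually equal to a set $I_\infty$. Moreover,*
$$\lim_{t\to\infty}\frac{\mathbb E|I_\infty|}{\mathbb E|\Gamma|}=\lim_{t\to\infty}\Lambda(t)=\frac1\delta .$$
*Under RMILE, $I_n=\Gamma$ eventually, almost surely.*

Thus the one-step rule is asymptotically optimal among all policies, for any correlation structure. It imitates optional stopping: once a point is certified by a small margin, MILE spends its queries where they reveal little about that point.

Since $\mathbb E|I_\infty\setminus\Gamma|\ge\mathbb E|I_\infty|-\mathbb E|\Gamma|$, permanent false positives make up an asymptotic fraction $1-\delta$ of the expected certified volume. This is the largest fraction that the definition of $I_n$ permits. The robust modification of [1] removes them and loses the factor $\delta$ in the objective.

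## 5 Numerical values

We evaluated (2) from the series
$$\mathbb E\sqrt{(z+Z)_+}=\frac{e^{-z^2/2}}{\sqrt{2\pi}}\sum_{j\ge0}\frac{z^j}{j!}\int_0^\infty y^{j+1/2}e^{-y^2/2}\,dy .$$
This gives $\beta_*\approx0.20$, attained near $z=1.27$, and $\delta_*\approx0.58$. No proof uses these rounded values.

| Limit of $\Lambda$ | $\delta=0.5$ | $0.55$ | $0.6$ | $0.9$ | $0.975$ |
|---|---|---|---|---|---|
| Finite grid | 2 | 1.82 | 1.67 | 1.11 | 1.03 |
| Smooth, $d=1$ | 1.12 | 1.04 | 1 | 1 | 1 |
| Smooth, $d\ge2$ | 1 | 1 | 1 | 1 | 1 |

## 6 Conclusions

At high thresholds, complete learning maximizes certified volume for smooth priors at all customary confidence levels. It does not do so for rough priors or on a fixed grid. On grids, forced exploration is needed for MILE to be consistent even when the model is correct.

Our results allow an unlimited budget and give no rate in $t$. For rough priors we have not determined whether $\Lambda(t)$ converges, or to what value.

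## Appendix A: Technical Proofs

### Lemma 1 (general bounds)

**Proof.** We have $\delta|I_\tau|\le\int_\Omega p_\tau$, and the right side has mean $\mathbb E|\Gamma|$.

For the lower bounds, run the given design and stop if $G>0$. Otherwise take $N$ further points from an exhaustive design. Along this deterministic continuation, $\mu_{n+N}(x)-\beta\sigma_{n+N}(x)\to f(x)$ in $L^2$. Hence $\mathbb E|I_{n+N}\triangle\Gamma|\to0$, and the value of the policy tends to
$$\mathbb E[|I_n|;G>0]+\mathbb E[|\Gamma|;G\le0]=\mathbb E|\Gamma|+\mathbb E\,G_+.\qquad\square$$

### Lemma 2 (the constants)

**Proof.** For $r=0$ the ratio in (2) is $1/\Phi(z)$. For every $r$ it tends to $1$ as $z\to\infty$. For $r\ge2$ it is at most $1$ by Jensen's inequality. The criterion for $C_1>1$ follows by squaring.

Put $Y=(z+Z)_+$. Taylor expansion gives $(\mathbb E\sqrt Y)^2=z-1/(4z)+O(z^{-3})$ as $z\to\infty$, so $\beta_*>0$. Hölder's inequality gives
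$$(\mathbb E\sqrt Y)^2\ge\frac{(\mathbb EY)^3}{\mathbb EY^2}\ge\frac{z^3}{1+z^2}.$$
Hence $\beta_*\le\sup_z z/(1+z^2)=1/2$. $\square$

### Lemma 3 (the parabolic model)

**Proof.** The function $s$ is convex, being the norm of an affine map. Put $\ell=m-\beta s$. Then $\ell+|u|^2/2$ is concave, so $\ell$ has a maximizer $u_0$, and $\ell(u)\le\ell(u_0)-|u-u_0|^2/2$. Therefore
$$U\le\omega_d\,(2\ell(u_0))_+^{d/2},\qquad V=\omega_d\,\mathbb E(2\max Q)_+^{d/2}\ge\omega_d\,\mathbb E(2Q(u_0))_+^{d/2}.$$
If $s(u_0)>0$, apply (2) with $z=m(u_0)/s(u_0)$. Otherwise use $C_d\ge1$. $\square$

### Lemma 4 (approximation under any policy)

**Proof.** Let $\rho=F-Q$. Up to an additive constant, $\rho(u)=\sum_i w_iF(v_i)$ for finitely many points $v_i$, with $\sum w_i=0$ and $\sum w_iv_i=0$. By (3),
$$\operatorname{Var}\rho(u)=-\sum_{i,j} w_iw_j\gamma_t(v_i-v_j)\to\Big|\sum_i w_iv_i\Big|^2=0.$$
The kernel is even, so $\xi$ is independent of $f(x)$. Consequently
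$$\mathbb E[\rho(u)\mid f(x)]=|u|^2/2-\gamma_t(u)f(x)/t,$$
and $\rho(u)\to0$ in $P_x$-probability.

Let $A=\{T<\infty,\ p_T(x)\ge b\}$, so that $P(A)\le\Psi(t)/b$. Fix $\varepsilon>0$, and take $t$ so large that $\operatorname{Var}\rho(u)\le b\varepsilon^2/2$. The posterior variance is no larger. On $A\cap\{|\bar\rho_T(u)|>2\varepsilon\}$, Chebyshev's inequality then gives $P_T(f(x)>t,\ |\rho(u)|>\varepsilon)\ge b/2$. Hence
$$P\big(A,\ |\bar\rho_T(u)|>2\varepsilon\big)\le(2/b)\,\Psi(t)\,P_x(|\rho(u)|>\varepsilon)=o(\Psi(t)).$$
This bound does not depend on $x$, the design or $T$.

Put $D=\int_{B_R}\min(1,|\bar\rho_T|)$. Dominated convergence gives $\mathbb E[D;A]=o(\Psi(t))$. So there is $\varepsilon_t\to0$ with $P(A,D>\varepsilon_t)=o(\Psi(t))$.

It remains to show that, for large $t$, the conditions $D\le\varepsilon_t$ and $\pi_T\in\mathcal K$ imply the two estimates. Suppose a sequence of posteriors with $t\to\infty$ violates this. Pass to a subsequence along which $\pi_T\to\pi$ and $\bar\rho_T\to0$ almost everywhere on $B_R$. For almost every $u$, the posterior laws of both $F(u)$ and $Q(u)$ then tend to $N(m(u),s(u)^2)$.

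The set $\{m=\beta s\}$ is null by strict concavity. The set $\{u:\pi(Q(u)=0)>0\}$ is null by Fubini's theorem, since every $Q$ has a null zero set. By dominated convergence, both terms in the first estimate tend to $U_R(\pi)$, and both terms in the second tend to $V_R(\pi)$. This is a contradiction. The same argument proves continuity of $U_R$ and $V_R$. $\square$

### Lemma 5 (distant volume)

**Proof.** Put $y=x+au$ and $t'=t-K/t$. The variable $N=\mu_n(x)/\sqrt{1-\sigma_n^2(x)}$ is standard normal, and $\mathbb E(N-f(x))^2\le2K^2/t^2$. If $r$ is the correlation of $N$ and $f(y)$, then
$$2(1-r)\ge\tfrac12\mathbb E(f(x)-f(y))^2-\mathbb E(N-f(x))^2\ge\big(\gamma_t(u)-2K^2\big)/t^2 .$$

The event $\{\bar F_n(0)\ge-K,\ f(y)>t\}$ implies $N+f(y)\ge2t'$. Since $e^{z^2/2}\Psi(z)$ decreases, its probability is at most
$$\Psi\Big(t'\sqrt{2/(1+r)}\Big)\le\Psi(t')\,e^{-t'^2(1-r)/4}\le c_K\Psi(t)\,e^{-\gamma_t(u)/16}.$$
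Integrate over $y\in\Omega\setminus B_{x,R}$ and use (3). $\square$

### Theorem 1 (smooth priors)

**Proof of the upper bound.** Fix $M>1$ and $\eta>0$. Let $A=\{1/M\le\theta\le M,\ |\xi|\le M\}$, and let $\mathcal K$ consist of the Gaussian laws with $\pi(A)\ge1/4$. Such laws have bounded means and variances, and $A$ is closed, so $\mathcal K$ is compact.

On $\mathcal K$, the function $V$ is bounded below by a positive constant. Also $V_R\to V$ uniformly on $\mathcal K$, because $\{Q>0\}$ is the ball with center $\xi$ and squared radius $(2\theta+|\xi|^2)_+$. Choose $R$ with $V\le(1+\eta)V_R$ on $\mathcal K$.

Take any policy. Call $x\in I_\tau$ *good* if
$$|I_\tau\cap B_{x,2R}|\le(1+2\eta)\,C_d\int_{B_{x,R}}p_\tau .$$
Apply Lemma 4 at radii $R$ and $2R$ with a sufficiently small tolerance. Together with Lemma 3, it shows that a point $x\in I_\tau$ with $\pi_\tau\in\mathcal K$ is good, outside an event of probability $o(\Psi(t))$.

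If instead $x\in I_\tau$ and $\pi_\tau\notin\mathcal K$, then $\pi_\tau(\{\theta>0\}\setminus A)>1/4$. Hence
$$P(x\in I_\tau,\ x\text{ is not good})\le\big(4P_x(A^c)+o(1)\big)\Psi(t).$$

Choose a maximal family of good points at mutual distances at least $2Ra$. Their balls $B_{x,2R}$ cover all good points, and their balls $B_{x,R}$ are disjoint. The good points therefore have volume at most $(1+2\eta)C_d\int_{\Omega+aB_R}p_\tau$. The integral has mean $(|\Omega|+o(1))\Psi(t)$.

All these estimates are uniform in the policy, so
$$\limsup_t\Lambda(t)\le(1+2\eta)C_d+4\limsup_tP_x(A^c).$$
Under $P_x$, $\theta$ is asymptotically exponential and $\xi$ is tight. Let $M\to\infty$ and $\eta\to0$.

**Proof of the lower bound.** By Lemmas 1 and 2, only $d=1$ remains. Fix $0<c<C_1$. Choose a nondegenerate compact interval $J\subset(\beta,\infty)$ on which the ratio in (2) exceeds $c$.

Run an exhaustive design, and let $\tau$ be the first $n$ with $|I_n|\ge c\int_\Omega p_n$. Then $\mathbb E|I_{\tau\wedge N}|\ge c\,\mathbb E[|\Gamma|;\tau\le N]$, and so
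$$\Lambda(t)\ge\frac c{|\Omega|}\int_\Omega P_x(\tau<\infty)\,dx. \tag{4}$$
We show that the average of these probabilities tends to $1$.

Fix $M>1$. Put $s_n=t\sigma_n(x)$, and let $n_0(x)$ be the first $n$ with $s_n\le M$. The variance update gives
$$s_{n+1}^2/s_n^2\ge\sigma_\epsilon^2/(\sigma_\epsilon^2+\sup\nolimits_\Omega\sigma_n^2).$$
Thus $n_0\to\infty$ uniformly in $x$. The values $s_n$ in the window $\mathcal W=\{n\ge n_0:s_n\ge1/M\}$ therefore become dense in $[1/M,M]$ as $t\to\infty$.

*Step 1: the slope is already known at time $n_0$.* Fix an integer $L$, and set $n_0=\infty$ outside $\Omega$. Call $x\in\Omega$ exceptional if $n_0(x)<n_0(x+jLa)$ for all $0<|j|\le L$. The translates of the exceptional set by $jLa$, $0\le j\le L$, are disjoint. Its measure is therefore at most $(|\Omega|+L^2a)/(L+1)$.

For any other $x$, there is $u=jL$ with $0<|j|\le L$ such that both $F(0)$ and $F(u)$ have posterior standard deviation at most $M$ at time $n_0(x)$. Since
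$$\xi u=F(u)-F(0)+u^2/2-\rho(u),$$
the posterior standard deviation of $\xi$ is at most $2M/L+o(1)$.

Letting $L\to\infty$ slowly, we obtain $\operatorname{Var}_{n_0}\xi=o(1)$, uniformly for $x$ outside a set of measure $o(1)$. From now on we consider only such $x$, at distance at least $\sqrt a$ from the boundary.

*Step 2: the standardized peak height passes through $J$.* By Doob's inequality, $\sup_{n\ge n_0}|\xi-\bar\xi_n|\to0$ in $L^2(P)$. The covariances of these errors with $f(x)$ are $\operatorname{Cov}_n(\xi,f(x))=o(1/t)$. Subtracting their regressions on $f(x)$ leaves a family independent of $f(x)$. Hence the supremum also tends to $0$ in $P_x$-probability.

The errors $\theta-\bar\theta_n$, together with $tf(x)$, have the law of a Brownian motion at the times $s_n^2$ and $t^2$. Condition on the last value. The Brownian bridge representation gives, under $P_x$ and uniformly on $\mathcal W$,
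$$\bar\theta_n=\theta-s_n^2-W(s_n^2)+o_P(1),$$
where $W$ is a standard Brownian motion. Consequently
$$\zeta_n:=\frac{\bar\theta_n+\bar\xi_n^2/2}{s_n}=\zeta(s_n)+o_P(1),\qquad \zeta(s)=\frac{\theta+\xi^2/2-s^2-W(s^2)}{s}.$$
The function $\zeta$ has a modulus of continuity on $[1/M,M]$ that is tight in $t$. Also $\zeta(M)=-M+O_P(1)$ and $\zeta(1/M)\ge M\theta-O_P(1)$, with error terms tight uniformly in $M$.

On the event $\{\bar\theta_{n_0}\ge-2M^2\}$, let $T$ be the first $n\in\mathcal W$ with $\zeta_n\in J$ and $|\bar\xi_n|\le M$. In all other cases put $T=\infty$. The preceding facts give
$$P_x(T<\infty)\ge1-\varepsilon_M-o(1),\qquad\text{where }\varepsilon_M\to0\text{ as }M\to\infty.$$

*Step 3: the stopping condition holds at $T$.* Let $\mathcal K_0$ be the compact set of Gaussian laws under which $\xi$ is a constant in $[-M,M]$, $\theta$ has standard deviation $s\in[1/M,M]$, and $z=(\mathbb E\theta+\xi^2/2)/s$ lies in $J$. On $\mathcal K_0$,
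$$U=2\sqrt{2s(z-\beta)},\qquad V=2\sqrt{2s}\ \mathbb E\sqrt{(z+Z)_+}.$$
So there is $g>0$ such that $U_R-cV_R\ge3g$ on $\mathcal K_0$ for all large $R$.

On $\{T<\infty\}$, the law $\pi_T$ is within $o(1)$ of $\mathcal K_0$ by Step 1, and $p_T(x)\ge\Phi(-M^3/2)$. By Lemma 4, outside an event of probability $o(\Psi(t))$,
$$|I_T\cap B_{x,R}|-c\int_{B_{x,R}}p_T\ge2ga .$$
Lemma 5 at time $n_0$, with $K=2M^2$, and Markov's inequality give
$$P\Big(T<\infty,\ c\int_{\Omega\setminus B_{x,R}}p_T>ga\Big)\le c\,\varepsilon(R)\Psi(t)/g .$$
Outside these two events, $T<\infty$ implies $\tau\le T$. Since $P_x\le P/\Psi(t)$,
$$P_x(\tau<\infty)\ge1-\varepsilon_M-c\,\varepsilon(R)/g-o(1).$$
In (4), let $t$, then $R$, then $M$ tend to infinity. Finally let $c\uparrow C_1$. $\square$

### Theorem 2 (rough priors)

**Proof.** Query each point $x_i$ of $\Omega\cap at^{-2/d}\mathbb Z^d$ once, and omit the time index from $\mu,\sigma,p,I$. Let $x$ range over the concentric cube $\Omega_0$ with half the side length. All estimates below are uniform in $x$. The points $u_i=(x_i-x)/a$ lie on a lattice of density $t^2$. Put $s(u)=t\sigma(x+au)$.

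*Step 1: posterior scale.* There are constants $0<s_-\le s_+$ such that, for each $R$ and all large $t$, we have $s_-\le s\le s_+$ on $B_R$.

For the upper bound, estimate $f(y)$ by the average of the observations within distance $a$ of $y$. There are about $\omega_dt^2$ of them, so the mean squared error is $O(t^{-2})$.

For the lower bound, let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and let $w_i$ be the kriging weights at $y$. For $h\in\mathcal H$,
$$h(y)=\Big\langle h,\ k(y,\cdot)-\sum_i w_ik(x_i,\cdot)\Big\rangle_{\mathcal H}+\sum_i w_ih(x_i).$$
The Cauchy–Schwarz inequality gives
$$h(y)^2\le\sigma^2(y)\Big(\|h\|_{\mathcal H}^2+\sigma_\epsilon^{-2}\sum_ih(x_i)^2\Big).$$
Take $h=h_0((\cdot-y)/a)$ with $h_0\in C_c^\infty$ and $h_0(0)=1$. The spectral assumption gives $\|h\|^2_{\mathcal H}=O(a^{-\alpha})=O(t^2)$. The sum is also $O(t^2)$, which proves the lower bound.

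Let $E_0=\{0\le\bar F(0)\le1\}$. Since $\operatorname{Var}\mu(x)=1-O(t^{-2})$, we have $P(E_0)\ge c_0\Psi(t)$. The process $\mu$ has covariance $k-k_n$. By Gaussian regression, given $\bar F(0)\in[0,1]$, the variable $\bar F(u)$ is normal with
$$|\text{mean}+\gamma(u)|\le2s_+^2+2,\qquad\text{variance}\le2\gamma(u)+1, \tag{5}$$
for $u\in B_R$ and large $t$.

*Step 2: a profitable plateau.* For $Y\sim N(m,v)$ and $s>0$,
$$P(Y>\beta s)-\mathbb E\,\Phi(Y/s)=\Phi\Big(\frac{m-\beta s}{\sqrt v}\Big)-\Phi\Big(\frac m{\sqrt{v+s^2}}\Big). \tag{6}$$
Put $K=2s_+^2+5$, and choose $H>K$ with
$$(H-K)\Big(1-\sqrt{2/(2+s_-^2)}\Big)>\beta s_+ .$$
Then (6) is continuous and positive on the compact set $|m-H|\le K$, $0\le v\le2$, $s_-\le s\le s_+$. Write its minimum as $3g/\omega_d$.

Choose $\varphi\in C_c(\mathbb R^d)$ with $\varphi\le H$, with $\varphi=H$ on $B_1$, and with
$$\int_{|u|>1}\exp\Big(-\frac{(\gamma-\varphi-K)_+^2}{2(2\gamma+1+s_+^2)}\Big)\,du\le g. \tag{7}$$
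This is possible by dominated convergence, on making $\varphi$ very negative on annuli that increase to $\{|u|>1\}$.

*Step 3: a shift of the data that produces the plateau.* For $\chi\in C_c^\infty$, put $\psi=-\nabla^2\chi$. The identity $\gamma(u)=c\int(1-\cos\omega\cdot u)|\omega|^{-d-\alpha}d\omega$, valid because $\alpha<2$, gives
$$-(\gamma*\psi)(u)=c\int e^{i\omega\cdot u}\,|\omega|^{2-d-\alpha}\,\hat\chi(\omega)\,d\omega .$$
The right side defines a continuous map from Schwartz functions $\chi$ to $C_0(\mathbb R^d)$. Its range contains every real function with Fourier transform in $C_c^\infty(\mathbb R^d\setminus\{0\})$, and these are dense in $C_0$. Since $C_c^\infty$ is dense in Schwartz space, we can choose $\psi\in C_c^\infty$ with
$$\int\psi=0,\qquad\|\varphi+\gamma*\psi\|_\infty\le1.$$

Let $B_L$ contain the support of $\psi$. Let $\psi_*=o(1)$ be the average of $\psi(u_i)$ over $u_i\in B_L$. Define $b_i=(\psi(u_i)-\psi_*)/t$ for these points and $b_i=0$ for the others. Then $\sum b_i=0$.

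Let $\mathbf y\sim N(0,S)$ be the data vector. Replacing $\mathbf y$ by $\mathbf y+Sb$ adds $\sum_i b_ik(\cdot,x_i)$ to $\mu$. It therefore adds to $\bar F$ the function
$$\varphi_t(u)=-t^{-1}\sum_ib_i\gamma_t(u-u_i).$$
These Riemann sums converge locally uniformly to $-\gamma*\psi$. So $|\varphi_t-\varphi|\le2$ on $B_R$ for large $t$.

Put $N=b^\top\mathbf y$. Then
$$\operatorname{Var}N=-t^{-2}\sum_{i,j}b_ib_j\gamma_t(u_i-u_j)+\sigma_\epsilon^2|b|^2=O(1),\qquad\operatorname{Cov}(N,\mu(x))=\varphi_t(0)/t .$$
Hence $\mathbb E[e^N\mid E_0]=O(1)$.

*Step 4: the plateau has probability of order $\Psi(t)$.* Define
$$G_x(\mathbf y)=a^{-d}\Big(|I\cap B_{x,1}|-\int_{B_{x,R}}p\Big)\le\omega_d .$$
By (5), (6) and (7), $\mathbb E[G_x(\mathbf y+Sb)\mid E_0]\ge3g-g$. So the event $A=E_0\cap\{G_x(\mathbf y+Sb)\ge g\}$ has $P(A\mid E_0)\ge g/\omega_d$.

View $A$ as a set of data vectors. Translation of the Gaussian density and the Cauchy–Schwarz inequality give
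$$P(\mathbf y\in A+Sb)=\mathbb E\big[e^{-N-\operatorname{Var}N/2};A\big]\ge e^{-\operatorname{Var}N/2}\,P(E_0)\,\frac{P(A\mid E_0)^2}{\mathbb E[e^N\mid E_0]}\ge c_1\Psi(t)$$
for large $t$, where $c_1>0$ does not depend on $R$. On $A+Sb$ we have $G_x\ge g$ and $\bar F(0)\ge H-2>0$.

*Step 5: summing over locations.* Put $X_x=a^{-d}\int_{\Omega\setminus B_{x,R}}p$ and $A_x=\{G_x\ge g,\ X_x\le g/2\}$. By Lemma 5 and Markov's inequality, we can fix $R$ so that $P(A_x)\ge c_1\Psi(t)/2$ for large $t$. On $A_x$, the quantity $G$ of Lemma 1 is at least $ga^d/2$.

The events $A_x$ and $A_y$ are disjoint when $|x-y|\ge(R+1)a$. Indeed, $A_y$ places certified volume at least $ga^d$ outside $B_{x,R}$, which forces $X_x>\delta g\ge g/2$. Therefore
$$G_+\ge\frac{g}{2\omega_d(R+1)^d}\,\big|\{x\in\Omega_0:A_x\text{ occurs}\}\big| .$$
Taking expectations gives $\mathbb E\,G_+\ge c_2\Psi(t)$ with $c_2>0$. Lemma 1 completes the proof. $\square$

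### Theorem 3 (finite grids)

**Proof.** Put $z_n(i)=(\mu_n(i)-t)/\sigma_n(i)$. Let $r_{lj}$ be the absolute posterior correlation between $f(l)$ and a new observation at $j$. Then
$$r_{lj}\le r_{jj}=\sigma_n(j)\big/\sqrt{\sigma_n^2(j)+\sigma_\epsilon^2}.$$
The Gaussian update gives, as in [1, Lemma 2],
$$\Delta_n(j)=\sum_l\bigg[\Phi\bigg(\frac{z_n(l)-\beta\sqrt{1-r_{lj}^2}}{r_{lj}}\bigg)-\mathbf 1\{z_n(l)>\beta\}\bigg], \tag{8}$$
where terms with $r_{lj}=0$ vanish.

*Step 1: stabilization.* Draw in advance an independent noise sequence for each point. Let $S$ be the set of points queried infinitely often. By the strong law, the posterior converges to the Gaussian law obtained by observing $f$ exactly on $S$, together with the finitely many other observations.

For $i\in S$, $z_n(i)\to\pm\infty$ according to the sign of $f(i)-t$. For $i\notin S$, positive definiteness gives $\sigma_\infty(i)>0$.

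There are countably many choices of $S$ and of the finite query counts. For each choice, the formula for $\mu_\infty(i)$ is a centered Gaussian variable, and $t+\beta\sigma_\infty(i)$ is a positive constant. Thus $z_\infty(i)\ne\beta$ almost surely, and $I_n$ stabilizes under any design. When $S=\Omega$ the limit is $\Gamma$. This proves the claim about RMILE.

Now run MILE and suppose $I_\infty=\emptyset$. By (8), $\Delta_n(j)\to0$ for $j\in S$. For $j\notin S$, all terms are eventually nonnegative, and the term $l=j$ has a positive limit. Since MILE maximizes $\Delta_n$, we must have $S=\Omega$. Hence, almost surely,
$$\Gamma\neq\emptyset\ \Longrightarrow\ I_\infty\ne\emptyset. \tag{9}$$

*Step 2: indirect information.* Fix $i$. Let $N$ be the diagonal matrix of query counts divided by $\sigma_\epsilon^2$. The posterior precision of $f(i)$ is
$$\lambda_n:=\sigma_n^{-2}(i)=\min\{b^\top(\Sigma^{-1}+N)b:\ b_i=1\},$$
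with minimizer $b_j=k_n(i,j)/\sigma_n^2(i)$. In particular, $0\le\lambda_n-N_{ii}\le(\Sigma^{-1})_{ii}$. During any stretch with at most one query at $i$, the precision therefore grows by at most
$$D=\sigma_\epsilon^{-2}+\max_l(\Sigma^{-1})_{ll}.$$

Let $\varrho=\max_{j\ne l}|\Sigma_{jl}|<1$. We claim that some $j\ne i$ has $|b_j|\le\varrho$. The minimizer for $N=0$ is $b^0=\Sigma e_i$, and comparing the two problems gives $b^\top Nb\le (b^0)^\top Nb^0$. If a point other than $i$ has been queried, some such point must have $|b_j|\le|b_j^0|$. Otherwise $b=b^0$. This proves the claim.

*Step 3: negligible events.* Fix $L\ge1$ and $0<\eta<1/4$. Each of the following has probability $o(\Psi(t))$ of ever occurring.

- (a) Two distinct points simultaneously have $z_n\ge-L$.
- (b) Some point has $z_n\ge0$ and $\lambda_n\le t$.
- (c) Some point has $z_n\ge0$ and $z_n-z_{n'}\ge\eta$, for an $n'<n$ with $\lambda_n-\lambda_{n'}\le D$.

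When (a) first occurs for $i$ and $j$, the posterior probability of $f(i)+f(j)\ge2(t-L)$ is at least $1/2$. So (a) occurs for this pair with probability at most
$$2\Psi\Big((t-L)\sqrt{2/(1+\varrho)}\Big)=o(\Psi(t)).$$

For (b) and (c), fix $i$. The increments of $\mu_n(i)$ are conditionally centered normal, with predictable variances $\sigma_n^2(i)-\sigma_{n+1}^2(i)$. Interpolate by independent Brownian bridges, and continue independently after time $1-\sigma_\infty^2(i)$. This gives a Brownian motion $B$ with $\mu_n(i)=B(1-1/\lambda_n)$.

It suffices to bound the corresponding events for
$$z(\lambda)=\sqrt\lambda\,\big(B(1-1/\lambda)-t\big),\qquad\lambda\ge1.$$
At their first occurrence, $B(1)>t$ has conditional probability at least $1/2$. We therefore need only show that their probability given $B(1)>t$ tends to zero.

Given $B(1)=w$, the bridge representation reads
$$z(\lambda)=(w-t)\sqrt\lambda-\frac w{\sqrt\lambda}+\frac{W(\lambda-1)}{\sqrt\lambda},$$
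where $W$ is a Brownian motion independent of $w$. With conditional probability tending to one, $0<w-t\le t^{-1/2}$.

For $\lambda\le t$, the first two terms then sum to at most $1-\sqrt t$. The law of the iterated logarithm excludes (b) with probability tending to one. For $\lambda\ge t-D$, these two terms have derivative $O(t^{-1/2})$. The largest oscillation of the third term on intervals of length $D$ in this range tends to zero almost surely. This excludes (c).

*Step 4: MILE stops testing a certified point.* Work outside the events (a), (b) and (c). Suppose $e:=z_n(i)-\beta\in[\eta,2\eta]$. Then $\sigma_n^2(i)<1/t$, so $r:=r_{ii}=O(t^{-1/2})$. Every other point has $z_n<-1$.

Put $\varrho'=(1+\varrho)/2$. For large $t$, the point $j$ of Step 2 satisfies
$$r_{ij}\le\varrho\,\sigma_n(i)/\sigma_\epsilon\le\varrho' r.$$
By (8),
$$\Delta_n(j)\ge-\Psi\Big(\frac e{\varrho'r}\Big),\qquad \Delta_n(i)\le-\Psi\Big(\frac er+\beta r\Big)+|\Omega|\,\Psi\Big(\frac1r\Big).$$
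As $r\to0$, the tail $\Psi(e/r+\beta r)$ dominates the other two, uniformly in $e\in[\eta,2\eta]$. Hence $\Delta_n(i)<\Delta_n(j)$, and MILE does not query $i$.

It follows that $z_n(i)<\beta+2\eta$ at all times. Otherwise, let $n$ be the first violation, and let $n'$ be the last earlier time with $z_{n'}(i)\le\beta+\eta$. Between these times, $i$ is queried at most once. By Step 2, event (c) occurs, a contradiction.

*Step 5: conclusion.* Outside an event of probability $o(\Psi(t))$, Step 4 and the failure of (a) give
$$\sup_n\sum_ip_n(i)\le q:=\Phi(\beta+2\eta)+|\Omega|\,\Phi(-L).$$
There, by martingale convergence, the posterior probability of $\Gamma\ne\emptyset$ given all the data is at most $q$. With (9), this yields
$$P(\Gamma\ne\emptyset)\le q\,P(I_\infty\ne\emptyset)+o(\Psi(t)).$$

Two simultaneous exceedances have probability $o(\Psi(t))$, so the left side is $(1-o(1))\,\mathbb E|\Gamma|$. Thus
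$$\liminf_{t\to\infty}\ \mathbb E|I_\infty|/\mathbb E|\Gamma|\ge1/q.$$
Let $\eta\to0$ and $L\to\infty$, so that $q\to\delta$. Finally, $\mathbb E|I_n|\to\mathbb E|I_\infty|$ by bounded convergence. Hence $\mathbb E|I_\infty|/\mathbb E|\Gamma|\le\Lambda(t)\le1/\delta$ by Lemma 1. $\square$
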